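# Sharp Support Size of Mixed Strategy Nash Equilibria in the Two-Battlefield Smooth Blotto Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed strategy Nash equilibria of continuous games can be approximated by training generator networks. Dou, Yan, Wang and Deng tested this approach on a Blotto game with battlefield payoff $\tanh$. We determine how large the equilibria of this game are when there are two battlefields and hard budgets $X$ and $X+\Delta$. If $X\to\infty$ and $X/\Delta\to\infty$, every equilibrium strategy has
$$(1+o(1))\left(hX-\tfrac{\pi^2}{2}h^2\right)\ \text{atoms},\qquad h=\min\{X/\pi^2,\ 1/\Delta\}.$$
There is a transition at $X\Delta=\pi^2$, beyond which a central region is packed with atoms at density $1/\Delta$. We also prove a lower bound and a matching construction for strategies with relative error $\varepsilon$. If $\Delta\log X\to0$ and $\log(1/\varepsilon)/\log X\to\infty$, their least support size obeys the same formula, with $h$ further capped at $\log(1/\varepsilon)/\pi^2$. In these regimes no continuous generator represents an exact equilibrium strategy, and we obtain the asymptotically optimal width of shallow threshold generators with one latent variable.

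## 1 Introduction

Many continuous games have no pure strategy Nash equilibrium, so an algorithm that solves them must output probability distributions. Dou et al. (2019) represent each distribution as the pushforward of uniform noise by a neural network. They prove that their stationary points are equilibria when the costs are convex. As evidence that mixing helps beyond that case, they use a Blotto game in which a lead of $\chi$ on a battlefield earns $\tanh\chi$. They report that their method fails on the classical, discontinuous game.

How far such a method can be improved depends on the strategies it has to represent. The smooth payoff barely separates allocations at distance much less than one. One might therefore expect a budget $X$ to require $O(X)$ different allocations. We show that the number can be of order $X^2$, and that it depends sharply on the difference $\Delta$ between the budgets.

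For two battlefields and large budgets, the number of atoms per unit length near the allocation $(u,X-u)$ is
$$\min\left\{\frac{2\min(u,X-u)}{\pi^2},\ \frac1\Delta,\ \frac{\log(1/\varepsilon)}{\pi^2}\right\}.$$
The first term comes from the ends of the action space, the second from the budget difference, and the third from the permitted error. Theorem 1 proves this law for every exact equilibrium when $X\to\infty$ and $X/\Delta\to\infty$. Theorems 2 and 3 show that its integral is the least support size at relative error $\varepsilon$, when $1/\Delta$ and $\log(1/\varepsilon)$ both grow faster than $\log X$.

To prove this, we continue the equilibrium payoffs to the complex plane. Optimality determines all but two of their zeros. Positivity of the probabilities then forces the atoms to behave almost like non-overlapping rods of length $\Delta$, and an energy inequality identifies their density. Finally, we translate the results into lower bounds for generators.

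## 2 Background and Problem Description

Gross and Wagner (1950) solved the discontinuous two-battlefield game with strategies on about $X/\Delta$ points. Golman and Page (2009) introduced general Blotto games with continuous payoffs. Mazur (2017) bounded the support needed in equilibrium when the battlefield payoff is a polynomial. Martin and Sandholm (2022) developed the generator approach further.

Our game reduces to one with a bell-shaped kernel. Finite support for such games, and the comparison of the two supports by counting zeros, go back to Karlin (1957). Lemma 1 is an instance of his method. For Hirshleifer's contest, which has a logistic payoff and linear costs in place of budgets, Ewerhart and Sun (2018) proved finite support and a lower bound on its size; see also Ewerhart (2021). We know of no earlier asymptotic count, exact or approximate, for a smooth Blotto game with hard budgets.

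Regions of maximal density are familiar from the constrained energy problems of Rakhmanov (1996) and Dragnev and Saff (1997). The test function in Theorem 2 is a perturbation of Logan's (1983). Theorem 3 uses Gauss quadrature with a varying weight, as in Gonchar and López Lagomasino (1978).

### 2.1 The Two-Battlefield Game

Players 1 and 2 have budgets $X>0$ and $X+\Delta$, where $\Delta>0$. Each allocates at most his budget to two battlefields, and earns $\tanh$ of his lead on each. Multiplying both budgets by a constant is equivalent to making the payoff steeper by that constant.

Put $R=X/2$ and $\delta=\Delta/2$. Leaving budget unspent is strictly dominated, so write the allocations as $(R+x,R-x)$ and $(R+\delta+y,R+\delta-y)$. Player 1 pays player 2 the amount $\varphi(x-y)$, where
$$\varphi(t)=\tanh(t+\delta)-\tanh(t-\delta)=\frac{\sinh\Delta}{\cosh(t+\delta)\cosh(t-\delta)}.$$
The function $\varphi$ is even, positive and strictly decreasing in $|t|$, and $\int\varphi=2\Delta$. Actions with $|y|>R$ are now strictly dominated too, so we take $x,y\in[-R,R]$. Replacing dominated actions by dominating ones cannot weaken a strategy or enlarge a finite support.

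Throughout, $C$ denotes an absolute constant that may change, and $f^+=\max(f,0)$. Let $v>0$ be the value of the game. Uniform strategies show that, for $X\ge2$,
$$\frac{\min(\Delta,1)}{CX}\le v\le\frac{2\Delta}{X}.\tag{1}$$

### 2.2 Exact and Approximate Equilibria

A strategy $\mu$ of player 1 is **$\varepsilon$-optimal** if $\varphi*\mu\le(1+\varepsilon)v$ on $[-R,R]$. A strategy $\nu$ of player 2 is $\varepsilon$-optimal if $\varphi*\nu\ge(1-\varepsilon)v$ there. Nash equilibria are the pairs of optimal ($\varepsilon=0$) strategies. Both strategies in an additive $\varepsilon v$-Nash equilibrium are $2\varepsilon$-optimal.

Put $T=\log(1/\varepsilon)$, with $T=\infty$ when $\varepsilon=0$. For $|x|\le R$ define
$$\rho^\varepsilon(x)=\min\left\{\frac{2(R-|x|)}{\pi^2},\frac1\Delta,\frac T{\pi^2}\right\},\qquad h=\rho^\varepsilon(0),$$
and let
$$N_\varepsilon=\int_{-R}^R\rho^\varepsilon=hX-\frac{\pi^2h^2}{2}\ \ge\ \frac{hX}2 .$$

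## 3 Product Representation of the Equilibrium Payoffs

Fix optimal strategies $\mu,\nu$, and set $A=1-\varphi*\nu/v$ and $B=1-\varphi*\mu/v$. Optimality, together with the monotonicity of $\varphi*\mu$ outside $[-R,R]$, gives
$$A\le0\text{ on }[-R,R],\quad A=0\text{ on }\operatorname{supp}\mu,\qquad B\ge0\text{ on }\mathbb R,\quad B=0\text{ on }\operatorname{supp}\nu.\tag2$$

**Lemma 1.** *The supports of $\mu$ and $\nu$ are finite sets $x_1<\dots<x_k$ and $y_1<\dots<y_n$. Moreover $x_1=-R$, $x_k=R$ and $n\in\{k-1,k\}$.*

*Proof.* The functions $A,B$ are real analytic and tend to $1$ at $\pm\infty$, so they have finitely many real zeros. The maxima of $\varphi*\mu$ lie in $[x_1,x_k]$, and hence so does every $y_j$. Thus $\varphi*\nu$ is strictly increasing on $(-\infty,x_1]$, which forces $x_1=-R$. Likewise $x_k=R$.

In the variable $z=e^{2x}$ we have $A=P/Q$, where
$$Q(z)=\prod_j\big(z+e^{2(y_j+\delta)}\big)\big(z+e^{2(y_j-\delta)}\big),$$
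$P$ is monic of degree $2n$, and $P(0)=Q(0)$. By (2), each $e^{2x_i}$ is a root of $P$, and it is at least double when $1<i<k$. Hence $2k-2\le2n$. The numerator of $B$ has degree $2k$ and $n$ roots that are at least double, so $2n\le2k$. ∎

Lemma 1 applies to every pair of optimal strategies. Averaging an optimal strategy with its reflection therefore adds at most one atom. **From now on, $\mu$ and $\nu$ are symmetric.**

Put $\iota=n-k+1\in\{0,1\}$. The proof accounts for all roots of the two numerators except two, which belong to $A$ if $\iota=1$ and to $B$ if $\iota=0$. By symmetry and the constant terms, their product is $1$. They thus form a **spare factor** $z^2-2cz+1$ with $c$ real. We have $c\le1$, since otherwise the sign of $A$ or $B$ near $x=0$ would contradict (2). Define $\zeta\ge0$ by $\cosh2\zeta=\max(1,-c)$.

Write
$$\ell_c(t)=\log(2\cosh t),\qquad \ell_s(t)=\log|2\sinh t|,\qquad Z(x)=\log|2\cosh2x+2c|.$$
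For real $x$, let $a(x)=\log|A(x+i\pi/2)|$ and $b(x)=\log|B(x+i\pi/2)|$. Factoring the numerators gives
$$\begin{aligned}
a(x)&=2\sum_i\ell_c(x-x_i)-\sum_\pm\ell_c(x\pm R)-\sum_{j,\pm}\ell_s(x-y_j\pm\delta)+\iota Z(x),\\
b(x)&=2\sum_j\ell_c(x-y_j)-\sum_{i,\pm}\ell_s(x-x_i\pm\delta)+(1-\iota)Z(x).
\end{aligned}\tag3$$

The **rod** of an atom $p$ is the interval $[p-\delta,p+\delta]$. Let $\chi_1(x)$ and $\chi_2(x)$ count the rods of $\mu$ and of $\nu$ that contain $x$.

**Lemma 2.** *Outside a finite set, the following hold.*

1. *We have $a\ge0$ where $\chi_2=0$, and $b\ge0$ where $\chi_1=0$.*
2. *One of $\chi_1,\chi_2$ is at most $1$. The other is at most $1$ for $|x|>\zeta$, and equals $1$ or $2$ for $|x|<\zeta$.*

*In particular, $\zeta\le R+\delta$ and $k\le X/\Delta+2$.*

*Proof.* We have
$$A(x+i\pi/2)=1+\frac1v\sum_j\nu(\{y_j\})K(x-y_j),\qquad K(t)=\frac{\sinh\Delta}{\sinh(t+\delta)\sinh(t-\delta)}.\tag4$$
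Since $K(t)>0$ for $|t|>\delta$, the right side is at least $1$ where $\chi_2=0$. The same argument applies to $B$, which proves part 1.

Let $I=(-\zeta,\zeta)$ if $A$ has the spare factor, and $I=\emptyset$ otherwise. The factorization shows that (4) has sign $(-1)^{\chi_2}$ outside $I$, and the opposite sign inside $I$. In particular, $\chi_2\ge1$ on $I$.

The rods have equal lengths and distinct centres, so every jump of $\chi_2$ has size one. At a jump, (4) tends to $+\infty$ from the side where $\chi_2$ is smaller. This smaller value is therefore even at jumps outside $\bar I$, and odd at jumps inside $I$. Starting from $\chi_2=0$ at $\pm\infty$, we get $\chi_2\le1$ outside $\bar I$. Just inside $I$ its value is $1$ or $2$, and the parity rule keeps it in $\{1,2\}$.

The same reasoning applies to $B$ and $\chi_1$, and only one of $A,B$ has the spare factor. The last assertions follow because all rods lie in $[-R-\delta,R+\delta]$. ∎

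Next we express (3) through the densities $\rho_i=\chi_i/\Delta$ and $r=(\rho_1+\rho_2)/2$. We use the kernels
$$G=2(\ell_c-\ell_s)=4\sum_{j\text{ odd}}\frac{e^{-2j|t|}}j,\qquad H=\ell_c+\ell_s=2|t|-\sum_{j\ge1}\frac{e^{-4j|t|}}j.$$
These expansions show that $G\ge0$ is positive definite, with $\int G=\pi^2/2$. They also show that $\int f\,(H*f)\le0$ for every bounded, compactly supported $f$ with $\int f=0$.

Let $U_p$ be the uniform probability density on the interval of length $1+\Delta$ centred at $p$. Define
$$m=\tfrac{2\iota-1}4(U_\zeta+U_{-\zeta})-\tfrac14(U_R+U_{-R}),\qquad D(x)=\max(|x|,R)-\max(|x|,\zeta),$$
$$s=G*r-D,\qquad w=H*(\rho_1-\rho_2+m).$$
Note that $\int(\rho_1-\rho_2+m)=k-n+\iota-1=0$. Since $-s\le D\le R$, we also have
$$|w|\le R+(s+|w|)^+.\tag5$$

**Lemma 3.** *Let $X\ge2$ and $\Delta\le X/2$, and put $E=X(\log X+\Delta)$. Then $k\le CX^2$, $\int(a^++b^+)\le CX\log X$, and*
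$$\int(s+|w|)^+\le CE,\qquad\int s\,(1-\Delta r)\ge-CE.\tag6$$

*Proof.* **Smoothing.** Let $F\in\{\ell_c,\ell_s\}$, and let $\bar F(t)$ be its average over $[t-\delta,t+\delta]$. We claim that
$$\|F-\bar F\|_1+\big\|\tfrac12F(\cdot+\delta)+\tfrac12F(\cdot-\delta)-\bar F\big\|_1\le C(\Delta+\Delta^2).\tag7$$
For $\Delta\ge1$, this holds because $F-|t|$ is integrable. For $\Delta<1$ and $|t|>\Delta$, Taylor's formula and $|F''(t)|\le t^{-2}$ bound both differences by $C\Delta^2/t^2$. The range $|t|\le\Delta<1$ contributes $O(\Delta)$ by scaling, since $\ell_c$ and $\ell_s-\log|t|$ are bounded on $[-2,2]$.

Also $\|Z-2\max(|x|,\zeta)\|_1\le C$. Indeed, this difference is a sum of two terms $\log|1+\omega e^{-2|x\pm\zeta|}|$ with $|\omega|=1$. Finally, $\|H*U_p-2|\cdot-p|\|_1\le C(1+\Delta^2)$. Substituting these estimates in (3) and using $k\Delta\le2X$ gives
$$\|a-(s+w)\|_1+\|b-(s-w)\|_1\le CX(1+\Delta).\tag8$$

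**Positive parts.** We have $\int|K/\min(\Delta,1)|^{1/4}\le C(1+\Delta)$. For $\Delta\le1$ this follows from the Cauchy–Schwarz inequality, and for $\Delta>1$ from $K(t)=\coth(t-\delta)-\coth(t+\delta)$. By (1) and (4),
$$\int_{-X}^Xe^{a^+/4}\le2X+CkX^{1/4}(1+\Delta).$$
For $|x|>X$, (4) gives $a^+\le CXe^{-|x|/2}$. Jensen's inequality now yields $\int a^+\le CX\log(kX)$, and the same bound holds for $b^+$. Hence, by (8),
$$\tfrac{\pi^2}4(k+n)-R^2+\zeta^2=\int s\le CX\log(kX)+CX(1+\Delta).$$
This forces $k\le CX^2$. The bound on $\int(a^++b^+)$ and the first inequality in (6) follow.

**Complementarity.** Lemma 2 gives $a(1-\chi_2)\ge-a^+$, $b(1-\chi_1)\ge-b^+$ and $|1-\chi_i|\le1$. Add the first two inequalities, integrate, and use (8):
$$2\int s(1-\Delta r)+\Delta\int w(\rho_1-\rho_2)\ge-CE.$$
The sign property of $H$ gives $\int w(\rho_1-\rho_2)\le\int|w||m|$. Since $\|m\|_1\le1$ and $\Delta|m|\le1$, (5) gives $\Delta\int|w||m|\le\Delta R+CE\le CE$. ∎

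## 4 Theoretical Analysis of the Support Size

### 4.1 Exact Equilibria

**Theorem 1.** *Let $X\to\infty$ and $X/\Delta\to\infty$, where $\Delta>0$ may vary with $X$. Every optimal strategy of either player has $\int_I\rho^0+o(N_0)$ atoms in $I$, uniformly over intervals $I\subseteq[-R,R]$. In particular, its support size is $(1+o(1))N_0$, where*
$$N_0=\begin{cases}\dfrac{X^2}{2\pi^2},&X\Delta\le\pi^2,\\[2mm]\dfrac X\Delta-\dfrac{\pi^2}{2\Delta^2},&X\Delta\ge\pi^2.\end{cases}$$

*Proof.* It suffices to treat symmetric strategies, and to show that every subsequence has a further subsequence on which the claim holds. Put $M=\min(R,1/\Delta)$. Then $RM\to\infty$, $N_0$ is of order $RM$, and $E=o(R^2)$. Lemmas 2 and 3 give $k\le CRM$. Pass to a subsequence on which
$$M/R\to\alpha,\qquad\Delta M\to\beta,\qquad\zeta/R\to u_0\in[0,1],$$
and the measures $M^{-1}\rho_i(Ru)\,du$ converge weakly to measures $\lambda_i$ on $[-1,1]$. Note that $\max(\alpha,\beta)=1$.

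**The two limits agree.** Let $f=\rho_1-\rho_2+m$, and let $\theta$ be smooth with compact support. Then
$$4\int\theta(x/R)f(x)\,dx=R^{-2}\int\theta''(x/R)\,(2|\cdot|*f)(x)\,dx.$$
We have $\|2|\cdot|*f-w\|_1\le Ck\le CR^2$. By (5) and (6), the right side is therefore bounded. Dividing by $RM$ shows that $\lambda_1=\lambda_2=:\lambda$.

**Upper bounds.** Put $D_0(u)=(1-\max(|u|,u_0))^+$. The measures $R^{-1}s(Ru)\,du$ converge weakly to $\frac{\pi^2}2\alpha\lambda-D_0\,du$. Lemma 2 and the first inequality in (6) give
$$\beta\lambda\le1,\qquad\tfrac{\pi^2}2\alpha\lambda\le D_0,\qquad\beta\lambda=1\text{ on }(-u_0,u_0).\tag9$$
These hold first for measures. Since $\max(\alpha,\beta)=1$, they show that $\lambda$ has a bounded density, which we also call $\lambda$.

**One of the bounds is attained.** Put $\tilde r(u)=r(Ru)/M$ and $G_R(u)=RG(Ru)$. For continuous, compactly supported $\theta$, positive definiteness gives
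$$\int\tilde r\,(G_R*\tilde r)\ge2\int\tilde r\,(G_R*\theta)-\int\theta\,(G_R*\theta).$$
Take the limit, and then let $\theta\to\lambda$ in $L^2$. This shows that $\liminf\int\tilde r\,(G_R*\tilde r)\ge\frac{\pi^2}2\int\lambda^2$. Dividing the second inequality in (6) by $R^2$ now gives
$$\int\big(\tfrac{\pi^2}2\alpha\lambda-D_0\big)(1-\beta\lambda)\ge0.$$
By (9) the integrand is nonpositive, so it vanishes almost everywhere. Hence, with the convention $1/0=\infty$,
$$\lambda(u)=\min\left\{\frac1\beta,\ \frac{2(1-|u|)}{\pi^2\alpha}\right\}\tag{10}$$
for almost every $u$ with $u_0<|u|<1$. For $|u|<u_0$, (10) follows directly from (9), because $D_0\le1-|u|$ there.

The right side of (10) is the limit of $\rho^0(Ru)/M$. Spreading an atom over its rod moves mass by at most $\delta=o(R)$, so the rescaled counting measures also converge to $\lambda$. Since $\lambda$ has no atoms, the convergence is uniform over intervals. ∎

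The profile is a triangle when $X\Delta\le\pi^2$, and a trapezoid otherwise. As soon as $X\Delta\to\infty$, the count is asymptotic to the $X/\Delta$ of the discontinuous game, even if $\Delta$ is far below the smoothing scale.

### 4.2 Lower Bound for Approximate Equilibria

For the rest of Section 4 we assume
$$X\to\infty,\qquad\Delta\log X\to0,\qquad T/\log X\to\infty.\tag{11}$$
We first show that the exact equilibrium payoffs are exponentially flat near most points.

**Lemma 4.** *Fix $\gamma\in(0,1)$ and $L>0$. For all $x_0$ with $|x_0|\le(1-\gamma)R$ outside a set of measure $o(X)$,*
$$|A|,|B|\le e^{-(1-\gamma)\pi^2\rho^0(x_0)}\quad\text{on }[x_0-L,x_0+L].$$

*Proof.* Work along a subsequence as in Theorem 1. We claim that $(G*r)(Ru)/M\to\frac{\pi^2}2\lambda(u)$ in measure on $(-1,1)$.

On the interval where $\beta\lambda=1$, the functions $\chi_i(Ru)-1$ tend weakly to $0$. Each has one sign on $|u|<\zeta/R$ and one sign on the complement, so they tend to $0$ in $L^1$ on that interval. This proves the claim there. On the rest of $(-1,1)$ we have $\alpha>0$, and $s(Ru)/R$ tends weakly to $0$. Its positive part tends to $0$ in $L^1$, and hence so does the function itself. This proves the claim.

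Factor $A$ on the real line and compare with (3). The estimates used for (8) give $\|a-\log|A|-2G*r\|_1\le CX$. Also $\int a^+\le CX\log X=o(XM)$. Consequently,
$$\log|A(x)|\le-(1-\gamma/2)\pi^2\rho^0(x)\tag{12}$$
outside a subset of $[-R,R]$ of measure $o(X)$.

By Markov's inequality, for all $x_0$ outside a set of measure $o(X)$, this subset meets $[x_0-L-1,x_0+L+1]$ in measure $o(1)$. On that interval $\rho^0=\rho^0(x_0)+O(1)$, and $\rho^0(x_0)/\log X\to\infty$. Moreover, $A$ is analytic with $|A|\le CX$ for $|\operatorname{Im}x|\le1$.

Fix $x\in[x_0-L,x_0+L]$ and a small radius $\eta>0$. Consider the upper and lower unit half-discs centred at $x$. Seen from a fixed nonreal point $x+\eta e^{i\vartheta}$, the part of the diameter where (12) holds has harmonic measure at least $1-C\eta-o(1)$. Apply the two-constants theorem and average over $\vartheta$. By subharmonicity,
$$\log|A(x)|\le-(1-C\eta-o(1))(1-\gamma/2)\pi^2\rho^0(x_0)+\log(CX).$$
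Taking $\eta$ small proves the bound for $A$. The proof for $B$ is the same. ∎

Next we show that a flat payoff controls the low frequencies of a strategy. The Fourier transform of the kernel is
$$\hat\varphi(\xi)=\frac{2\pi\sin(\delta\xi)}{\sinh(\pi\xi/2)}.$$
Its first positive zero is $2\pi/\Delta$, which limits the frequencies that can be recovered.

**Lemma 5.** *For every $\gamma\in(0,1/10)$ there are positive constants $\kappa,L,C_\gamma$ with the following property. Let $1\le q\le1/\Delta$ and $\Gamma(y)=e^{-\kappa qy^2}$. Let $\eta$ be a signed measure of total variation at most $2$. For all real $x$ and $|\xi|\le2\pi(1-\gamma)q$,*
$$\left|\int\Gamma(y-x)e^{i\xi y}\,\eta(dy)\right|\le C_\gamma\left(\frac{e^{\pi(|\xi|+\gamma q)/2}}\Delta\int_{x-L}^{x+L}|\varphi*\eta|+e^{-\pi^2q}\right).$$

*Proof.* We may take $x=0$. Choose $\kappa$, and then $L$, so that
$$\frac{3\gamma^2}{16\kappa}\ge3\pi^2,\qquad\frac{\gamma L}2-\frac{\gamma^2}{16\kappa}\ge3\pi^2.$$
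Write $\Gamma(y)e^{i\xi y}=\frac1{2\pi}\int\hat\Gamma(\tau-\xi)e^{i\tau y}\,d\tau$, where $\hat\Gamma(\tau)=\sqrt{\pi/(\kappa q)}\,e^{-\tau^2/(4\kappa q)}$. The frequencies with $|\tau-\xi|>\gamma q$ contribute $O(e^{-\pi^2q})$. The others contribute $\int\Xi\cdot(\varphi*\eta)$, where
$$\Xi(y)=\frac1{2\pi}\int_{\xi-\gamma q}^{\xi+\gamma q}\frac{\hat\Gamma(\tau-\xi)}{\hat\varphi(\tau)}e^{i\tau y}\,d\tau.$$

On the rectangle $|\operatorname{Re}\tau-\xi|\le\gamma q$, $|\operatorname{Im}\tau|\le\gamma q/2$, we have $|\operatorname{Re}\delta\tau|\le\pi-2\gamma$ and $|\operatorname{Im}\delta\tau|\le1$. Thus $1/\hat\varphi$ is analytic there, and
$$|1/\hat\varphi(\tau)|\le C_\gamma\Delta^{-1}e^{\pi(|\xi|+\gamma q)/2}\le C_\gamma\Delta^{-1}e^{\pi^2q}.$$
The first of these bounds also bounds $|\Xi|$, which handles $|y|\le L$.

For $|y|>L$, move the contour to the side $\operatorname{Im}\tau=\operatorname{sign}(y)\gamma q/2$. By the choice of $\kappa$ and $L$, we have $|\hat\Gamma(\tau-\xi)e^{i\tau y}|\le C_\gamma e^{-3\pi^2q}$ on all three new sides. Hence $|\Xi(y)|\le C_\gamma\Delta^{-1}e^{-\pi^2q}$. Finally, $\|\varphi*\eta\|_1\le4\Delta$. ∎

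**Theorem 2.** *Under (11), every $\varepsilon$-optimal strategy of either player has at least $(1-o(1))N_\varepsilon$ points in its support.*

*Proof.* Fix $\gamma\in(0,1/10)$, and take $\kappa,L$ from Lemma 5. Call $x_0$ good if $|x_0|\le(1-\gamma)R$ and the conclusion of Lemma 4 holds with $2L$ in place of $L$. For a good $x_0$, put $q=\rho^\varepsilon(x_0)$ and $t=\pi^2q$. Then
$$q\le1/\Delta,\qquad\varepsilon\le e^{-t},\qquad t\le2(R-|x_0|),\qquad t/\log X\to\infty.$$
We write $\lesssim$ for inequality up to a factor $e^{o(t)}$, uniformly in $x_0$. This absorbs powers of $X$.

For a strategy $\sigma$, let $\eta_\sigma=\sigma-c_*\mathbf 1_{[-R,R]}\,dy$, where $c_*=v/(2\Delta)$. By (1), $c_*$ is of order $1/X$, and $\eta_\sigma$ has total variation at most $2$. For $|y|\le R$,
$$\varphi*\eta_\sigma(y)=\varphi*\sigma(y)-v+O\big(ve^{-2(R-|y|)}\big).\tag{13}$$

Let $\sigma$ be $\varepsilon$-optimal for player 2, and put $f=\varphi*\sigma/v-1+\varepsilon$. Then $f\ge0$ on $[-R,R]$, and $\int f\,d\mu\le\varepsilon$. For player 1, use $f=1+\varepsilon-\varphi*\sigma/v$ and replace $\mu$ by $\nu$ below.

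**The payoff of $\sigma$ is flat near $x_0$.** Let $|x-x_0|\le L$ and $|\xi|\le2\pi(1-\gamma)q$. Lemmas 4 and 5, together with (13), give
$$\left|\int\Gamma(y-x)e^{i\xi y}\,\eta_\mu(dy)\right|\lesssim e^{\pi|\xi|/2-(1-2\gamma)t}.$$
The function $f$ is a bounded constant plus a Fourier integral whose density is at most $CX(1+|\xi|)e^{-\pi|\xi|/2}$ in modulus. Use the last estimate for $|\xi|\le2\pi(1-\gamma)q$, and the trivial bound $2$ for larger $|\xi|$. This yields
$$\left|\int\Gamma(y-x)f(y)\,\eta_\mu(dy)\right|\lesssim e^{-(1-2\gamma)t}.$$
Since $0\le\int\Gamma(y-x)f(y)\,\mu(dy)\le\varepsilon$, the same bound holds for $\int_{-R}^R\Gamma(y-x)f(y)\,dy$. Integrate over $|x-x_0|\le L$ and use $f\ge0$ to obtain
$$\int_{x_0-L}^{x_0+L}|\varphi*\sigma/v-1|\lesssim e^{-(1-2\gamma)t}.$$
Now apply (13) and Lemma 5 to $\eta_\sigma$. With $\Omega=2\pi(1-4\gamma)q$, we get
$$\left|\int\Gamma(y-x_0)e^{i\xi y}\,\eta_\sigma(dy)\right|\lesssim e^{-\gamma t}\qquad(|\xi|\le\Omega).\tag{14}$$

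**The support of $\sigma$ comes close to $x_0$.** Let
$$\psi(u)=\big((1+\gamma)^2\pi^2-u^2\big)\frac{\cos^2(u/2)}{(\pi^2-u^2)^2}.$$
This function is integrable and entire of exponential type $1$. Its Fourier transform is therefore continuous and supported in $[-1,1]$. Poisson summation over the odd multiples of $\pi$ gives $\int\psi=4\pi\psi(\pi)>0$. By (14) and dominated convergence,
$$\int\Gamma(y-x_0)\,\psi(\Omega(y-x_0))\,\sigma(dy)=\frac{c_*}\Omega\left(\int\psi+o(1)\right)+O\big(e^{-\gamma t+o(t)}\big)>0.$$
But $\psi(u)\le0$ for $|u|\ge(1+\gamma)\pi$. Hence $\operatorname{supp}\sigma$ has a point within distance
$$\frac{1+\gamma}{2(1-4\gamma)\rho^\varepsilon(x_0)}$$
of every good $x_0$.

The function $\rho^\varepsilon$ is $1$-Lipschitz and tends to infinity uniformly on the good set. The good points served by one support point therefore have $\rho^\varepsilon$-mass at most $1+O(\gamma)+o(1)$. Since $\rho^\varepsilon\le h$ and $N_\varepsilon\ge hX/2$, the whole good set has $\rho^\varepsilon$-mass at least $(1-2\gamma-o(1))N_\varepsilon$. Letting $\gamma\to0$ completes the proof. ∎

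### 4.3 A Matching Construction

**Theorem 3.** *Under (11), each player has an $\varepsilon$-optimal strategy with $(1+o(1))N_\varepsilon$ atoms.*

*Proof.* If $h<T/\pi^2$, then $N_\varepsilon=N_0$ and Theorem 1 applies. So assume $h=T/\pi^2$, and let $\sigma$ be an optimal strategy. After passing to a subsequence, there are two cases.

- If $h/X\to0$, let $J=[-R,R]$.
- If $h/X$ is bounded below, let $J=[-R+T/2,R-T/2]$.

In both cases, $h|J|$ plus the number of atoms of $\sigma$ outside $J$ equals $(1+o(1))N_\varepsilon$. The second case uses Theorem 1. It remains to compress the restriction $\sigma_J$ of $\sigma$ to $J$.

Fix $\gamma\in(0,1/10)$ and a large constant $L=L(\gamma)$. Cover the $(L+1)$-neighbourhood of $J$ by a grid $t_1,\dots,t_p$ with $2(1+4\gamma)h$ points per unit length. Put $j_0=\lceil T\rceil$ and $z=e^{2y}$. The functions $z^j$ with $|j|\le j_0$, and the functions $\tanh(t_i-y)$, are all polynomials in $z$ of degree at most $2j_0+p$ divided by
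$$\Pi(z)=z^{j_0}\prod_i(z+e^{2t_i}).$$
Gauss quadrature for the positive measure $\sigma_J/\Pi$ gives a positive measure $\sigma_J'$ on $J$ that has the same integrals of all these functions. Its number of atoms is at most
$$j_0+p/2+1=(1+4\gamma)h|J|+O_\gamma(h).$$
If $\sigma_J$ already has this few atoms, we keep it. In either case the mass is preserved.

Let $Y=\tanh*(\sigma_J-\sigma_J')$. This function vanishes on the grid, so $Y'$ has a zero $t_i'$ in each grid cell. Also $Y'$ is analytic and bounded by $C_\gamma$ on the strip $|\operatorname{Im}x|\le(1-\gamma)\pi/2$. Dividing by the Blaschke factors of the strip gives, for real $x$,
$$|Y'(x)|\le C_\gamma\prod_i\tanh\frac{|x-t_i'|}{2(1-\gamma)}.$$
We have $\int_{\mathbb R}\log\coth\frac{|u|}{2(1-\gamma)}\,du=(1-\gamma)\pi^2/2$. For large $L$ and $X$, comparison with this integral shows that, within distance $1$ of $J$,
$$|Y'(x)|\le C_\gamma e^{-(1+4\gamma)(1-\gamma)^2T}\le C_\gamma e^{-(1+\gamma)T}.$$

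Farther from $J$, expand $\operatorname{sech}^2(x-y)=4\sum_{j\ge1}(-1)^{j-1}je^{-2j|x-y|}$. The first $j_0$ terms integrate to zero against $\sigma_J-\sigma_J'$, so $|Y'(x)|\le Cj_0e^{-2j_0}$. Thus, on all of $\mathbb R$,
$$|\varphi*(\sigma_J-\sigma_J')|\le\Delta\sup|Y'|\le C_\gamma\Delta e^{-(1+\gamma)T}\le\varepsilon v$$
for large $X$, by (1) and (11). Replacing $\sigma_J$ by $\sigma_J'$ therefore gives an $\varepsilon$-optimal strategy. Now let $\gamma\to0$. ∎

## 5 Consequences for Pushforward Generators

As in Dou et al., a generator $g:[0,1]^d\to[-R,R]$ represents the law $g^\#U$ of $g(\omega)$ for uniform $\omega$. A **threshold generator of width $W$** is a network with one hidden layer of $W$ Heaviside units.

**Theorem 4.**

1. *In the regime of Theorem 1, any generator of an optimal strategy agrees almost everywhere with a function taking $(1+o(1))N_0$ values, each with positive probability. In particular, it is discontinuous once $X$ and $X/\Delta$ are large.*
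2. *Under (11), an $\varepsilon$-optimal threshold generator satisfies $(W+1)^d\ge(1-o(1))N_\varepsilon$. For $d=1$, the least possible width is $(1+o(1))N_\varepsilon$.*
3. *For all fixed $X,\Delta>0$ and $d$, there is $c_1>0$ such that every $\Lambda$-Lipschitz generator of an $\varepsilon$-optimal strategy of player 1 satisfies $\varepsilon\ge c_1/(1+\Lambda)$.*

*Proof.* Part 1 follows from Theorem 1, since a continuous generator has a law with connected support.

For part 2, $W$ hyperplanes cut $\mathbb R^d$ into at most $(W+1)^d$ open cells, and the generator is constant on each. When $d=1$, any law with $N$ atoms is represented with $N-1$ units. Apply Theorems 2 and 3.

For part 3, suppose that $\varepsilon(1+\Lambda)\to0$ along a sequence of generators. A subsequence of their laws $\sigma$ converges weakly to an optimal strategy, which has atoms at $\pm R$ by Lemma 1. Choose a nondegenerate closed interval $I\subset(-R,R)$ on which $A<0$. Since $\int|A|\,d\sigma\le\varepsilon$, we have $\sigma(I)=O(\varepsilon)$.

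Let $\tilde g$ be $g$ clipped to $I$. Then $\int|\nabla\tilde g|\le\Lambda\sigma(I)\to0$. By the Poincaré inequality on the cube, the $L^1$ distance from $\tilde g$ to its mean tends to zero. This is impossible, because $\tilde g$ takes each endpoint of $I$ with probability bounded below. ∎

These results concern two battlefields, and the support counts are asymptotic in the budget. They do not cover the instances tested by Dou et al., which have at least three battlefields and budgets at most one. For $\varepsilon>0$ they bound the steepness of a continuous network, but not its number of parameters.
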